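# Topological Order in DysonNet: Which Gauge Theories Fit in a Truncated Dyson Series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** DysonNet is a neural quantum state built as a truncated Dyson series, and intrinsic topological order has been expected to lie beyond its reach. We determine when this is true for the twisted quantum double models $D^\omega(\Gamma)$, for every finite group $\Gamma$ and every cocycle $\omega$. A Wilson line is itself a Dyson series, and it can be made to terminate when $\Gamma$ is nilpotent. Every ground state on the torus is then exactly a DysonNet whose depth and width do not depend on the system size $N$. Without a twist, the optimal depth is $\max(1,c-1)$, where $c$ is the nilpotency class. For every other group, some ground state needs depth $\Omega(\log N)$ even to reach constant fidelity, whatever the width and the kernels. This bound is attained for $S_3$, $A_4$ and all non-nilpotent dihedral groups, with any twist. Finally, the logarithm of the planar ground state is a Dyson series of bounded order if and only if $\omega$ is trivial on the last term of the lower central series of $\Gamma$.

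## I. Introduction

Neural quantum states (NQS) describe many-body wavefunctions by trainable networks [1]. Winter and Nunnenkamp recently proposed DysonNet, in which linear propagators connect local nonlinear vertices [2]. Their algorithm ABACUS evaluates a local change of the amplitude in time independent of $N$, given cached link tensors and provided the size of the network stays fixed. They name intrinsic topological order, with its nonlocal Wilson loops, as a case where the truncation is insufficient.

Several topological states have exact representations in other architectures. Restricted Boltzmann machines represent the toric code [3] and the twisted doubles of $\mathbb Z_2^k$ [4], whose phases are cubic polynomials [5]. Deep Boltzmann machines represent general tensor network states, but their amplitudes need not be efficiently computable [6]. Known limitations of NQS are phrased through entanglement [7] or the Walsh spectrum [8,9]. We know of no result that identifies which gauge theories a network of bounded order can represent.

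Here we answer this question for the fixed-point wavefunctions of all finite gauge theories in two dimensions [10–12]. Table I lists the depth needed for the whole ground space. If one ground state is enough, the answer depends on the twist, and we give a necessary and sufficient cohomological condition.

| Gauge group $\Gamma$ | Twist | Depth |
|---|---|---|
| Nilpotent of class $c$ | none | exactly $\max(1,c-1)$ |
| Nilpotent of class $c$ | any | $\mathcal O(1)$, at least $c-1$ |
| Not nilpotent, with a nilpotent normal subgroup of prime-power index | any | $\Theta(\log N)$ |
| All remaining groups | any | $\Omega(\log N)$ |

**Table I. Depth needed to represent every ground state on the torus.** Windows have fixed size, and the readout size defined in Sec. II is $\mathcal O(\log N)$. The upper bounds are exact and use constant width. The lower bounds hold at any constant fidelity and any width.

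Several of our tools come from complexity theory. Thérien related nilpotent groups to counting subwords [13]. Raymond, Tesson and Thérien showed that a group product has bounded $k$-party communication complexity exactly when the group is nilpotent of class below $k$ [14]. This is the threshold in the first row of Table I, although their theorem does not bound the fidelity of a network with arbitrary complex weights. We also use commutator programs [15], Kilian's randomization of a product [16], and the idea of computing modulo large prime powers [17]. The closest precedent for our twist criterion is Podkorytov's theory of finite-degree homotopy invariants, in which nilpotency likewise governs what can be detected at finite order [18].

## II. DysonNet and the twisted quantum double

We use an $n\times n$ torus with $N=n^2$ sites $v\in\{0,\dots,n-1\}^2$. Each site carries the labels $\sigma_v=(\sigma_{v,x},\sigma_{v,y})\in\Gamma^2$ of its two outgoing edges. We write $\mathbf e(x)=e^{2\pi i x}$, and $[\cdot]$ for the indicator of a condition. Constants in $\mathcal O(\cdot)$ depend only on $\Gamma$ and $\omega$.

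**Definition (DysonNet [2]).** *A network of depth $L\ge1$ and width $d$ computes*

$$
\boldsymbol h^{(0)}_v=E(\sigma_v)\in\mathbb R^d,\qquad
\boldsymbol h^{(l)}=D^{(l)}(\sigma)\,G^{(l)}\boldsymbol h^{(l-1)},\qquad
\boldsymbol\Omega=A\,P_M\,G^f\sum_{l=0}^L\boldsymbol h^{(l)}\in\mathbb C^K. \tag{1}
$$

*The propagators $G^{(l)}$ and $G^f$ are channel-wise convolutions with zero padding. The vertex $D^{(l)}$ acts at each site by a matrix that depends on the surrounding periodic $W\times W$ window, with $W\ge3$. The map $P_M$ is mean pooling and $A$ is a matrix. The amplitude is*

$$
\Phi(\sigma)=f\big(e^{\Omega_1},\dots,e^{\Omega_K}\big), \tag{2}
$$

*where $f$ is any polynomial of degree at most $\kappa$. We call $B=K\log_2(\kappa N)$ the readout size.*

Equation (2) includes the exponential and the sums and products of hyperbolic cosines that arise in Ref. [2]. Some restriction on the readout is necessary, because one real feature can store an entire configuration. The magnitudes of the weights and of the coefficients of $f$ are unrestricted.

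Our lower bounds use only the following consequence of Eq. (1), so they hold for arbitrary linear token mixers:

> **(P)** Each feature $\Omega_j$ is a sum of terms that each depend on at most $L+1$ windows.

We now describe the target states. Let $\square_v$ denote the four labels of the plaquette with lower left corner $v$. A configuration is *flat* if $\sigma_{v,x}\sigma_{v+\hat x,y}=\sigma_{v,y}\sigma_{v+\hat y,x}$ for all $v$. A gauge transformation $t$ acts on the edge from $u$ to $v$ by $\sigma^t_{uv}=t_u^{-1}\sigma_{uv}t_v$.

Let $\omega:\Gamma^3\to\mathbb R/\mathbb Z$ be a cocycle, normalized to vanish when any argument is $1$. Form a slab of cubes with bottom $\sigma$, top $\sigma^t$ and connecting edges $t$. To each cube assign $\sum\pm\,\omega(g_1,g_2,g_3)$. The sum runs over its six monotone edge paths, and the sign is that of the path's permutation of the axes $(t,x,y)$. Let $\Theta(\sigma,t)$ be the total over all cubes. The cocycle condition gives

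$$
\Theta(\sigma,tt')=\Theta(\sigma,t)+\Theta(\sigma^t,t'). \tag{3}
$$

**Definition (ground states [10,12]).** *The ground states of $D^\omega(\Gamma)$ are the nonzero functions supported on flat configurations that satisfy*

$$
\Psi(\sigma^t)=\mathbf e\big(\Theta(\sigma,t)\big)\,\Psi(\sigma). \tag{4}
$$

The lower central series is $\Gamma_1=\Gamma$, $\Gamma_{r+1}=[\Gamma_r,\Gamma]$, and we call its last term $\Gamma_\infty$. The group is nilpotent of class $c$ if $\Gamma_c\ne1=\Gamma_{c+1}$.

## III. Wilson lines as terminating Dyson series

Join the origin to each site $v$ by the path that runs along row $0$ and then upward. Given any map $\rho:\Gamma\to\mathbb Z^{m\times m}$, put $X_e=\rho(\sigma_e)-1$. The ordered product along the path is

$$
U_v=\prod_e(1+X_e)=\sum_{j\ge0}U_v^{(j)},\qquad U_v^{(j)}=\sum_{e_1<\dots<e_j}X_{e_1}\cdots X_{e_j}. \tag{5}
$$

This is a Dyson series whose propagator is a step function, and each DysonNet block supplies one order.

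For a nontrivial unitary representation the series does not terminate. A phase, however, only needs its exponent modulo an integer. The regular representation of a $p$-group is unipotent modulo $p$, so in modular arithmetic its series does terminate.

The group $S_3$ shows what happens next. Write its edge labels as rotations $r_j\in\{0,1,2\}$ and reflections $b_j\in\{0,1\}$. The total rotation is the residue modulo $3$ of the integer $\sum_j r_j\prod_{i<j}(1-2b_i)$. Keeping $T$ orders in the $b_i$ gives this integer modulo $2^T$. Its magnitude is at most $2n$, so $T=\log_2 n+\mathcal O(1)$ orders determine it.

Appendix A extends both observations to arbitrary twists.

**Theorem 1 (Exact representation).** *In each of the following cases, every ground state of $D^\omega(\Gamma)$ on the torus is exactly a DysonNet with $W=3$, width $\mathcal O(1)$ and readout size $\mathcal O(\log N)$.*

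*(a) If $\Gamma$ is nilpotent, depth $\mathcal O(1)$ suffices.*

*(b) If $\Gamma$ is nilpotent of class $c$ and $\omega=0$, depth $\max(1,c-1)$ suffices.*

*(c) If $\Gamma$ has a nilpotent normal subgroup of prime-power index, depth $\mathcal O(\log N)$ suffices.*

In case (a) the readout consists of a test for zero, a phase factor, and a fixed table indexed by residues. The constant-time ABACUS update therefore applies. By (b), a single block already holds the full ground space of the non-Abelian double of the dihedral group of order eight.

## IV. Optimal depth

To show that depth cannot be traded for width, we thread an electric charge through the torus. The amplitude then contains a character of the Wilson loop. Nested commutators allow this loop to encode a random function of several variables, while each window sees only one variable. A shallow network has too few independent terms to fit such a function.

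Appendix B turns this into a bound on the fidelity $\mathcal F=|\langle\Phi|\Psi\rangle|^2/(\|\Phi\|^2\|\Psi\|^2)$.

**Theorem 2 (Fidelity of shallow networks).** *For every $\Gamma$ and $\omega$ there is a ground state $\Psi$ on the torus such that every DysonNet obeys the following bounds.*

*(a) If $\Gamma$ is nilpotent of class $c$ and $L\le c-2$, then $\mathcal F=\mathcal O\big(B\,(W/n)^{1/c}\big)$.*

*(b) If $\Gamma$ is not nilpotent and $L\le\frac19\log_2(n/W)$, then $\mathcal F=\mathcal O\big(B\,(W/n)^{1/12}\big)$.*

Theorems 1 and 2 give Table I. The lower bounds remain effective when the window and the readout size grow as small powers of $N$. They also give a strict depth hierarchy, since the dihedral group of order $2^{c+1}$ has class $c$. Two blocks, the depth used in the benchmarks of Ref. [2], suffice for the untwisted double at order 16 and fail at order 32.

## V. Criterion for a single ground state

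A variational calculation often needs only one ground state. For $\omega=0$, the uniform superposition of flat configurations is available for any group. A twist changes this, because every ground state then carries a nonlocal phase.

To isolate that phase, consider the *planar model*. It freezes the edges along row $0$ and column $0$ to the identity and requires $t=1$ on these lines. Its flat configurations are $\sigma_{uv}=\phi_u^{-1}\phi_v$, with $\phi=1$ on the frozen lines. Its unique ground state is $\mathbf e(\psi(\phi))$, where

$$
\psi(\phi)=\Theta(\mathbf 1,\phi)=\sum_v\big(\omega(\phi_v,\sigma_{v,x},\sigma_{v+\hat x,y})-\omega(\phi_v,\sigma_{v,y},\sigma_{v+\hat y,x})\big). \tag{6}
$$

The network sees $\sigma$, so each $\phi_v$ is a Wilson line to the boundary. We ask when the log-amplitude is itself a truncated Dyson series. This corresponds to the readout $\Phi=e^{\Omega}$.

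**Theorem 3 (Twist criterion).**

*(a) Suppose $\omega|_{\Gamma_\infty}$ is a coboundary. Then a DysonNet $e^\Omega$ with $W=3$ and with depth and width $\mathcal O(1)$ equals the planar ground state on all flat configurations. Its modulus on all other configurations can be made arbitrarily small at the same size.*

*(b) Suppose $\omega|_{\Gamma_\infty}$ is not a coboundary. For every $L$ there are $C,\varepsilon>0$, depending only on $L,\Gamma,\omega$, with the following property. If $n\ge CW$, every DysonNet $e^\Omega$ of depth $L$ has fidelity at most $1-\varepsilon$ with every ground state, on the plane or on the torus.*

The proof is in Appendix C. For example, $S_3$ has six cohomology classes of twists, and $\Gamma_\infty=\mathbb Z_3$. Two classes fall under (a) and four under (b). For a perfect group such as $A_5$, every nontrivial class falls under (b).

The error $\varepsilon$ persists when windows cover a fixed fraction of the system, so it cannot come from truncating short-range tails. A related obstruction is Hastings' proof that the signs of the double semion state cannot be removed by a local circuit [19]. Those signs fall under (a). The phases in (b) resist diagonal couplings of any fixed order and any range.

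## VI. Conclusion

We have shown that a truncated Dyson series can hold intrinsic topological order, including non-Abelian order, and we have located its limit among finite gauge theories. The whole ground space fits at bounded depth exactly when the gauge group is nilpotent. The planar log-amplitude fits exactly when the twist is trivial on $\Gamma_\infty$.

These results concern fixed-point wavefunctions in the group basis, and they do not address training. Theorem 3(b) covers only the exponential readout, and we have not shown that its fidelity tends to zero. The optimal depth for groups such as $S_4$ and $A_5$ remains open, as does the extension to general string-nets.

## References

1. G. Carleo and M. Troyer, Science **355**, 602 (2017).
2. L. Winter and A. Nunnenkamp, *DysonNet: Constant-Time Local Updates for Neural Quantum States*, arXiv:2603.11189.
3. D.-L. Deng, X. Li, and S. Das Sarma, Phys. Rev. B **96**, 195145 (2017).
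4. S. Lu, X. Gao, and L.-M. Duan, arXiv:1810.02352.
5. X. Ni, O. Buerschaper, and M. Van den Nest, J. Math. Phys. **56**, 052201 (2015).
6. X. Gao and L.-M. Duan, Nat. Commun. **8**, 662 (2017).
7. N. Paul, arXiv:2510.11797.
8. T. Wang, arXiv:2604.03294.
9. N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, arXiv:2610.00505.
10. R. Dijkgraaf and E. Witten, Commun. Math. Phys. **129**, 393 (1990).
11. A. Kitaev, Ann. Phys. **303**, 2 (2003).
12. Y. Hu, Y. Wan, and Y.-S. Wu, Phys. Rev. B **87**, 125114 (2013).
13. D. Thérien, *Subword counting and nilpotent groups*, in Combinatorics on Words (Academic Press, 1983).
14. J.-F. Raymond, P. Tesson, and D. Thérien, *An algebraic approach to communication complexity*, ICALP (1998).
15. D. A. M. Barrington, H. Straubing, and D. Thérien, Inf. Comput. **89**, 109 (1990).
16. J. Kilian, *Founding cryptography on oblivious transfer*, STOC (1988).
17. R. Beigel and J. Tarui, Comput. Complexity **4**, 350 (1994).
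18. S. S. Podkorytov, *On homotopy invariants of finite degree*, arXiv:1209.1952.
19. M. B. Hastings, J. Math. Phys. **57**, 015210 (2016).
20. K. S. Brown, *Cohomology of Groups* (Springer, 1982).
21. W. Magnus, A. Karrass, and D. Solitar, *Combinatorial Group Theory* (Interscience, 1966), Ch. 5.
22. H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968); P. Goldberg and M. Jerrum, Mach. Learn. **18**, 131 (1995).

## Appendix A: DysonNet represents the ground states exactly

We use three standard facts [20].

- The cocycle $\omega$ is cohomologous to a finite sum $\sum_q\omega_q$ over primes, where $\omega_q$ is normalized and takes values in $\mathbb T_q=\mathbb Z[1/q]/\mathbb Z$.
- Given a normal subgroup of order prime to $q$, we may take $\omega_q$ to be pulled back from the quotient.
- Restriction to a subgroup of index prime to $q$ is injective on $H^3(\,\cdot\,;\mathbb T_q)$.

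By Stokes' formula, adding a coboundary to $\omega$ multiplies all ground states by one product of plaquette phases. One block computes its exponent, which satisfies (P). We may therefore assume $\omega=\sum_q\omega_q$.

We also use the following observation.

> **(U)** If integer $m\times m$ matrices are strictly triangular in a common basis modulo $p$, then every product of $mT$ of them vanishes modulo $p^T$.

Indeed, each group of $m$ consecutive factors is divisible by $p$. This applies to the matrices $\rho(g)-1$ when $\rho$ is the regular representation of a $p$-group.

### 1. Path sums

**Lemma 4.** *Let $V$ be any set of sites, and let $\theta_\square$ be linear functionals on $m\times m$ matrices, indexed by plaquette labelings. Then*

$$
\sum_{v\in V}\sum_{j<L}\theta_{\square_v}\big(U_v^{(j)}\big)
$$

*is a feature of a DysonNet with depth $L$, width $3m^2+\mathcal O(1)$ and $W=3$.*

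*Proof.* Let $G_\to$, $G_\uparrow$ and $G_\nearrow$ have the kernels $[r_x>0,r_y=0]$, $[r_x=0,r_y>0]$ and $[r_x>0,r_y\ge0]$. Let $\mathsf H^{(j)}_v$ be the sum of the ordered products with $j$ insertions whose last insertion is the horizontal edge leaving $v$. Define $\mathsf V^{(j)}_v$ in the same way for the vertical edge. Then $\mathsf H^{(1)}_v=[v_y=0]X_{v,x}$ and $\mathsf V^{(1)}_v=X_{v,y}$. For $j\ge1$,

$$
U^{(j)}=G_\nearrow\mathsf H^{(j)}+G_\uparrow\mathsf V^{(j)},\qquad
\mathsf H^{(j+1)}_v=(G_\to\mathsf H^{(j)})_vX_{v,x},\qquad
\mathsf V^{(j+1)}_v=U^{(j)}_vX_{v,y}.
$$

This is one block, acting on two copies of $\mathsf H$ and one of $\mathsf V$. In the first block, the zero-padded kernel $\delta_0-\delta_{\hat y}$ turns a constant embedding into $[v_y=0]$. Block $j+1$ writes $\theta_{\square_v}(U^{(j)}_v)$ to an output channel, and the residual sum in Eq. (1) adds the orders.

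Finally, take the kernel $g$ of $G^f$ to be supported on $r_x,r_y\le0$. Pooling then gives site $v$ the weight $N^{-1}\sum_{0\le r\le v}g(-r)$, with the inequalities read componentwise. By inclusion–exclusion, these weights can be any function of $v$, including $[v\in V]$. ∎

### 2. Finitely many counts determine the amplitude

Let $M$ be a nilpotent normal subgroup whose quotient $P$ is a $p$-group, with projection $\pi:\Gamma\to P$. For part (a), take $M=\Gamma$. For each prime $q$ write $M=M_q\times M_{q'}$, with $M_q$ the Sylow subgroup. Take $\omega_q$ to be pulled back from $\Gamma/M_{q'}$.

For flat $\sigma$, let $\phi_v$ be the product of the labels on the path to $v$. Let $a$ and $b$ be the holonomies around row $0$ and column $0$. The transformation $t=\phi^{-1}$ takes $\sigma$ to a standard configuration $\sigma_{a,b}$. It has $a$ on the horizontal edges leaving the last column, $b$ on the vertical edges leaving the last row, and $1$ elsewhere. Hence

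$$
\Psi(\sigma)=\Psi(\sigma_{a,b})\,\mathbf e\big(-\Theta(\sigma,\phi^{-1})\big). \tag{A1}
$$

A flat cube is determined by its bottom, its top and one connecting edge. For fixed $(a,b)$, the top depends only on whether $v$ lies in the last row and whether it lies in the last column. The contribution of $\omega_q$ to $\Theta$ therefore consists of four sums of the form

$$
\sum_{v\in V}\vartheta(\phi_v,\square_v). \tag{A2}
$$

Here $\vartheta$ takes values in $q^{-T}\mathbb Z/\mathbb Z$ for a fixed $T\ge1$, and it depends on $\phi_v$ only modulo $M_{q'}$.

Choose a section $s:P\to\Gamma$ with $s(1)=1$. Define the *letter* of a path edge $e$ from $u$ to $u'$ to be $(\pi\phi_u,\sigma_e)$. The letter determines

$$
\mu_e=s(\pi\phi_u)\,\sigma_e\,s(\pi\phi_{u'})^{-1}\in M,
\qquad\text{and}\qquad
\phi_v=\Big(\prod_e\mu_e\Big)\,s(\pi\phi_v).
$$

Project the product to $M_q$ and expand it as in Eq. (5), in the group ring $(\mathbb Z/q^T)[M_q]$. By (U), only terms with fewer than $\nu$ insertions survive, for a constant $\nu$.

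Extend $\vartheta$ linearly to this group ring. Then (A2) is a fixed linear combination of the counts

$$
\sum_{v\in V}[\pi\phi_v=y]\,[\square_v=\square]\;\#_w(v). \tag{A3}
$$

Here $y\in P$, $\square$ is a plaquette labeling, and $w$ is a word of fewer than $\nu$ letters. The number $\#_w(v)$ counts the occurrences of $w$ as a subsequence on the path to $v$.

Taking $V=\{(n-1,0)\}$ and $V=\{(0,n-1)\}$, and using all primes dividing $|M|$, the same counts determine $\phi_v$ and $\square_v$ at these two sites. They therefore determine $a$ and $b$. By Eq. (A1), a bounded number of counts determines $\Psi$ on flat configurations. Each count lies between $0$ and $N(2n)^\nu$.

### 3. Computing and reading the counts

Let $w=(y_1,g_1)\cdots(y_j,g_j)$. Let $\mathsf R$ be the right regular representation of $P$, acting on row vectors, and let $\Pi_y$ project onto the basis vector $y$. Define $\rho(g)$ as a block matrix with blocks indexed by $0,\dots,j$. Its diagonal blocks are $\mathsf R(\pi g)$, its block $(i-1,i)$ is $[g=g_i]\,\Pi_{y_i}\mathsf R(\pi g)$, and its other blocks vanish. The entry of $U_v$ from $(0,1)$ to $(j,y)$ is then $[\pi\phi_v=y]\,\#_w(v)$.

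If $P$ is trivial, the matrices $\rho(g)-1$ are strictly triangular. Lemma 4 then computes (A3) exactly at constant depth.

In general, these matrices are strictly triangular in a common basis modulo $p$. By (U), Lemma 4 computes (A3) modulo $p^{T'}$ at depth $\mathcal O(T')$. The least $T'$ with $p^{T'}>N(2n)^\nu$ is $\mathcal O(\log N)$, and this residue determines the count.

Add one feature that counts the non-flat plaquettes. Now $\Psi$ is a function of $K=\mathcal O(1)$ integer features $I_j$ modulo some $J=N^{\mathcal O(1)}$. By discrete Fourier expansion, it is a polynomial of degree below $KJ$ in the variables $\mathbf e(I_j/J)$. This proves parts (a) and (c).

For part (b), $\Psi$ depends only on flatness and on $(a,b)$. Magnus' theorem [21] concerns the map $g\mapsto1+X_g$ from a free group into noncommutative integer polynomials truncated above degree $c$. It states that the kernel is the $(c+1)$st term of the lower central series. Thus the numbers of occurrences of all subsequences of length at most $c$ in row $0$ determine $a$.

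To count $g_1\cdots g_j$, embed $[\sigma_{v,x}=g_1]$. For $i=2,\dots,j$, apply $G_\to$ and multiply by $[\sigma_{v,x}=g_i]$, writing to a fresh channel. Then pool the last channel over row $0$. This takes $j-1\le c-1$ blocks. Column $0$ gives $b$ in the same way, and the flatness count takes one block in parallel. ∎

## Appendix B: Upper bound on the fidelity of shallow networks

Fix $r$ with $\Gamma_r\neq1$. Let $\chi$ be the character of an irreducible representation that is nontrivial on $\Gamma_r$. The $\Gamma_r$-invariant vectors form a proper subrepresentation, so they vanish. Hence $\chi$ averages to zero on every coset of $\Gamma_r$. Also $|\chi|^2\le|\Gamma|$.

### 1. The target state

Call $\sigma$ *striped* if its vertical labels are $1$ and its horizontal labels depend only on the column. For striped $\sigma$ with horizontal holonomy $a$, set

$$
\Psi(\sigma^t)=\mathbf e\big(\Theta(\sigma,t)\big)\,\chi(a),
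$$

and set $\Psi=0$ on all other gauge orbits.

A transformation between two striped configurations conjugates $a$. It has $\Theta=0$, because every monotone path in its cubes contains a trivial $y$-edge. By Eq. (3), $\Psi$ is therefore a well-defined ground state.

Let $\mathcal A$ be the set of flat configurations with $b=1$. Each of them equals $\sigma_{a,1}^t$ for a unique pair $(a,t)$ with $t=1$ at the origin. Consequently, a striped configuration with uniform holonomy becomes uniform on $\mathcal A$ after an independent uniform gauge transformation. Character orthogonality gives $\mathbb E_{\mathcal A}|\Psi|^2=1$, so

$$
\mathcal F\le\frac{|\mathbb E_{\mathcal A}\bar\Phi\Psi|^2}{\mathbb E_{\mathcal A}|\Phi|^2}. \tag{B1}
$$

If the denominator vanishes, then $\mathcal F=0$.

### 2. Planting a random function

Let $m\ge2$ satisfy

$$
4|\Gamma|(2m)^r\le n/W. \tag{B2}
$$

Put $\mathcal X=\{1,\dots,m\}^r$ and $Q=m^r$. Choose a function $F:\mathcal X\to\Gamma_r$ uniformly at random.

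Each value $F(y)$ is a product of at most $|\Gamma|$ nested commutators $[g_1,\dots,g_r]$, because these generate the finite group $\Gamma_r$. Such a commutator is a word of length at most $2^{r+1}$ in the $g_i^{\pm1}$, and it equals $1$ if any $g_i$ does.

Given $x\in\mathcal X$, replace $g_i$ by $1$ in the word for $F(y)$ whenever $x_i\ne y_i$. Then concatenate these words over all $y$. The result has product $F(x)$, and each of its entries depends on a single $x_i$. Prepend an independent uniform element $a_0\in\Gamma$.

Place the entries in columns spaced $W$ apart, with $1$ elsewhere. They fit by Eq. (B2). This defines a striped configuration $\sigma(x)$ in which every window depends on at most one $x_i$. The same holds for $\sigma(x)^t$ at fixed $t$, since gauge transformations act edge by edge.

Take $t$ uniform, and define

$$
u_x=\Phi\big(\sigma(x)^t\big)\,\mathbf e\big(-\Theta(\sigma(x),t)\big),\qquad Z_x=\chi\big(a_0F(x)\big).
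$$

Use the inner product $\langle u,Z\rangle=Q^{-1}\sum_x\bar u_xZ_x$. For each $x$, the configuration $\sigma(x)^t$ is uniform on $\mathcal A$. Hence

$$
\mathbb E_{\mathcal A}\bar\Phi\Psi=\mathbb E\langle u,Z\rangle,\qquad \mathbb E_{\mathcal A}|\Phi|^2=\mathbb E\|u\|^2.
$$

Put $k=L+1$. By (P), each feature is a linear combination of products of at most $k$ indicators $[x_i=y_i]$, with distinct $i$ and $y_i\ne m$. So is a real lift of $\Theta(\sigma(x),t)$. The number of such products is

$$
\Delta=\sum_{j\le k}\binom rj(m-1)^j.
$$

Thus $u$ belongs to the set $\mathcal V$ of vectors $e^{p_0}f(e^{p_1},\dots,e^{p_K})$, where the $p_j$ range over complex combinations of these products. This set is closed under nonzero scaling and does not depend on the random choices. Cauchy–Schwarz and Eq. (B1) give

$$
\mathcal F\le\mathbb E\sup_{u\in\mathcal V,\ \|u\|=1}|\langle u,Z\rangle|^2. \tag{B3}
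$$

### 3. Counting network states

Use the exponentials of the coefficients of the $p_j$ as parameters. The real and imaginary parts of each $u_x$ are then polynomials of degree at most $(\kappa+1)\Delta$ in $2(K+1)\Delta$ real variables.

Warren's bound [22] implies that $s$ real polynomials of degree at most $\delta$ in $\ell$ variables realize at most $(8e\delta s)^\ell$ patterns of signs in $\{-,0,+\}$. A unit vector has $|u_x|\le\sqrt Q$. Compare its real and imaginary parts with the thresholds $j/\sqrt Q$ for $|j|\le Q$, which uses at most $6Q^2$ polynomials. Two unit vectors with the same pattern are within distance $\sqrt{2/Q}$. The unit vectors of $\mathcal V$ therefore have a net $\mathcal N$ of this radius with

$$
\ln(2|\mathcal N|)=\mathcal O\big(K\Delta\ln(\kappa Q)\big)=\mathcal O(B\Delta).
$$

Given $a_0$, the $Z_x$ are independent and centered. By Hoeffding's lemma, for a fixed unit vector $u$ the real and imaginary parts of $\langle u,Z\rangle$ are sub-Gaussian with variance parameter $|\Gamma|/Q$. Replacing $u$ by a net point changes the inner product by at most $\sqrt{2|\Gamma|/Q}$. A union bound over $\mathcal N$ in Eq. (B3) now yields

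$$
\mathcal F=\mathcal O(B\Delta/Q),\qquad \Delta/Q=\Pr\big(\mathrm{Bin}(r,1-1/m)\le k\big). \tag{B4}
$$

We may assume that $n/W$ exceeds a large constant, since the theorem is trivial otherwise.

For part (a), take $r=c$ and the largest $m$ allowed by Eq. (B2). Since $k<r$, we have $\Delta/Q\le c/m=\mathcal O((W/n)^{1/c})$.

For part (b), take a representation that is nontrivial on $\Gamma_\infty$. Set $m=2$ and $r=\lfloor\log_4(n/(4|\Gamma|W))\rfloor$. Then $k\le r/4$, and Hoeffding's inequality gives $\Delta/Q\le e^{-r/8}$. This is $\mathcal O((W/n)^{1/12})$, because $16\ln2<12$. ∎

## Appendix C: Induction proof of the twist criterion

For a prime $p$, let $O^p(\Gamma)$ be the smallest normal subgroup whose quotient is a $p$-group. It contains $\Gamma_\infty$ with index prime to $p$, and it has no nontrivial quotient that is a $p$-group.

### 1. Proof of Theorem 3(a)

By the restriction fact in Appendix A, $\omega_p$ is a coboundary on $O^p(\Gamma)$. Let $\pi:\Gamma\to P=\Gamma/O^p(\Gamma)$ be the projection. By Shapiro's lemma [20], $\omega_p$ becomes a coboundary with coefficients in the functions $P\to\mathbb T_p$. That is, there is a $\lambda$ such that, for all $y\in P$,

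$$
\omega_p(g_1,g_2,g_3)=\lambda(y\,\pi g_1;g_2,g_3)-\lambda(y;g_1g_2,g_3)+\lambda(y;g_1,g_2g_3)-\lambda(y;g_1,g_2).
$$

Insert this into $\Theta(\mathbf 1,\phi)$, with $y=1$ on the bottom of the slab and $y=\pi\phi_v$ on the top. Interior faces cancel, and the bottom contributes zero. The contribution of $\omega_p$ to $\psi$ is therefore

$$
\sum_v\big(\lambda(\pi\phi_v;\sigma_{v,x},\sigma_{v+\hat x,y})-\lambda(\pi\phi_v;\sigma_{v,y},\sigma_{v+\hat y,x})\big). \tag{C1}
$$

The same computation with $\pi$ the identity and $\lambda=\omega$ gives Eq. (6).

The values of $\lambda$ lie in $p^{-T}\mathbb Z/\mathbb Z$ for a fixed $T$. Apply Lemma 4 and (U) to the regular representation of $P$. This gives a real feature of depth $T|P|$ that equals (C1) modulo $1$. Let $\Omega$ be $2\pi i$ times the sum of these features over $p$, minus $\beta$ times the number of non-flat plaquettes. Then $e^\Omega$ is correct on flat configurations and has modulus at most $e^{-\beta}$ elsewhere. ∎

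### 2. Tests

Let $R=\mathbb Z_{(p)}$ be the ring of fractions with denominators prime to $p$, and let $\Lambda$ be a finite group. A *field* is a map $\phi:\mathbb Z^2\to\Lambda$ equal to $1$ outside a finite set. Its *labels* are the edge variables $\phi_u^{-1}\phi_v$. We extend functions of fields linearly to finite formal sums $\xi=\sum_\phi\xi_\phi\,\phi$ with coefficients in $R$.

A *test of order $k$* is a formal sum annihilated by every function of the labels of at most $k$ plaquettes. In particular, its coefficients sum to zero.

*Dilation by $s$* replaces $\phi_v$ by $\phi_{\lfloor v/s\rfloor}$. It preserves $\psi$, because each new plaquette has trivial horizontal or trivial vertical labels. After dilation, the labels in any $s\times s$ window are determined by one original plaquette. A dilated test of order $k$ is therefore annihilated by every function of the labels in $k$ such windows.

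**Proposition 5.** *Suppose $H_1(\Lambda;R)=0$. Let $\omega$ be a normalized $\mathbb T_p$-valued 3-cocycle on $\Lambda$ that is not a coboundary, and define $\psi$ by Eq. (6). Then for every $k\ge1$ there is a test $\xi$ of order $k$ with $\psi(\xi)\ne0$.*

### 3. Proof of Proposition 5

Homology is taken with coefficients in $R$ throughout.

*Reduction to $H_2(\Lambda)=0$.* Let $Z=H_2(\Lambda)$, a finite abelian $p$-group. By universal coefficients, some map $B\Lambda\to K(Z,2)$ is an isomorphism on $H_2$. Its homotopy fibre is $B\tilde\Lambda$, where $\tilde\Lambda$ is a finite central extension of $\Lambda$.

The base $K(Z,2)$ is simply connected and has $H_3=0$. In the Serre spectral sequence, the five-term sequence gives $H_1(\tilde\Lambda)=0$. Hence the terms $E^2_{3,0}$, $E^2_{2,1}$ and $E^2_{1,2}$ vanish. It follows that $H_2(\tilde\Lambda)$ injects into the kernel of $H_2(\Lambda)\to Z$, which is zero. It also follows that $H_3(\tilde\Lambda)\to H_3(\Lambda)$ is onto.

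Since $H^3(\,\cdot\,;\mathbb T_p)=\mathrm{Hom}(H_3,\mathbb T_p)$, the pullback of $\omega$ is still nontrivial. Tests over $\tilde\Lambda$ project to tests over $\Lambda$ with the same $\psi$. We may thus assume $H_1(\Lambda)=H_2(\Lambda)=0$.

*A resolution on the lattice.* Let $Y$ be the plane or a rectangle of plaquettes. Let $C_j(Y)$ be the free $R$-module on the $j$-cells of $Y$ with an element of $\Lambda$ at each corner. The boundary map is the cellular one, with the corner elements restricted to each face. The group $\Lambda$ acts freely by left multiplication.

The *graph* of a field is the sum of all plaquettes, each with the corner elements that the field assigns. If the coefficients of $\xi$ sum to zero, then $\mathrm{gr}(\xi)$ is a finite 2-cycle. We claim:

> **(E)** The sequence $C_2(Y)\to C_1(Y)\to C_0(Y)\to R\to0$ is exact. Every 2-cycle equals $\mathrm{gr}(\xi)$ for a zero-sum combination $\xi$ of fields that are $1$ outside $Y$.

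To prove this, use at each corner the basis of $R[\Lambda]$ consisting of $1$ and the differences $g-1$ with $g\ne1$. Dropping a corner annihilates a difference. The complex therefore splits according to the set $S$ of corners that carry differences and their elements $g_v$.

For $S=\emptyset$, the summand is the cellular complex of $Y$. For $S\ne\emptyset$, it is spanned by the cells containing $S$. It computes the local homology of $Y$ at an interior point of the smallest such cell. This homology vanishes if the point lies on the boundary of $Y$. Otherwise it is concentrated in degree two, and the generator is the sum of the plaquettes containing $S$. That generator is the graph of $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g_{S'}$, where the field $g_{S'}$ equals $g_v$ on $S'$ and $1$ elsewhere. This proves (E).

Thus $C_*(Y)$ begins a free resolution of $R$ over $R[\Lambda]$. Its quotient $\bar C_*(Y)$ by $\Lambda$ is spanned by cells with flat edge labels. Since $H_1(\Lambda)=0$, every 1-cycle of $\bar C_*(Y)$ is a boundary. Since $H_2(\Lambda)=0$, every 2-cycle of $\bar C_*(Y)$ lifts to a 2-cycle of $C_*(Y)$.

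*Base case $k=1$.* Take $Y$ to be the plane. Let $\iota$ be the equivariant chain map to the homogeneous bar resolution that reads off the corner elements. On a plaquette it gives

$$
(\phi_{00},\phi_{10},\phi_{11})-(\phi_{00},\phi_{01},\phi_{11}).
$$

Put $\lambda(g_0,g_1,g_2)=\omega(g_0,g_0^{-1}g_1,g_1^{-1}g_2)$. The cocycle condition says $\lambda\partial=\omega$, with $\omega$ in homogeneous form. Equation (6) says $\psi(\xi)=\lambda\iota(\mathrm{gr}\,\xi)$.

Suppose $\psi$ vanished on all tests of order one. By (E), $\lambda\iota$ would vanish on every 2-cycle that maps to zero in $\bar C_2$. Because $\mathbb T_p$ is an injective $R$-module, $\lambda\iota$ would then agree on 2-cycles with a $\Lambda$-invariant functional $\alpha$ on $C_2$.

Extend $C_*$ to a full free resolution, and extend $\iota$ to a chain map. On $C_3$ we obtain

$$
\omega\iota=\lambda\iota\partial=\alpha\partial .
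$$

The map $\iota$ induces an isomorphism on cohomology, so $\omega$ would be a coboundary. This contradiction gives a test of order one with $\psi\neq0$.

*Local decomposition.* For each edge $e$ and label $g$, choose a chain $\eta(e,g)\in\bar C_2$ over one adjacent plaquette with boundary $(e,g)-(e,1)$. Take $\eta(e,1)=0$. For a field $\phi$ with labels $\sigma$ and a plaquette $z$, put

$$
\zeta_z=(z,\square_z)-(z,\mathbf 1)-\sum_{e\in\partial z}\pm\,\eta(e,\sigma_e),
$$

with the signs of the cellular boundary. This is a cycle over the $3\times3$ box of plaquettes centered at $z$. Lift it and apply (E). We obtain a zero-sum combination $\beta_z(\phi)$ of fields supported in that box. We choose it to depend only on $\square_z$, and to vanish when $\square_z$ is trivial.

The $\eta$ terms cancel in $\sum_z\zeta_z$. Call $u$ *reduced* if it is a function of the labels of one plaquette and vanishes on the trivial labeling. For every reduced $u$ we then have

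$$
u(\phi)=\sum_zu\big(\beta_z(\phi)\big). \tag{C2}
$$

*Induction step.* Take a test of order $k\ge1$ with $\psi\ne0$, and let $\xi$ be its dilation by $6$. Call plaquettes *separated* if their pairwise distances in the maximum norm are at least $5$. No plaquette touches the boxes of two separated plaquettes. Hence $\psi$ and all reduced functions are additive under pointwise multiplication of fields supported in these boxes. Define

$$
\xi'=\xi-\sum_\phi\xi_\phi\sum_{\mathcal Z}\ \prod_{z\in\mathcal Z}\beta_z(\phi), \tag{C3}
$$

where $\mathcal Z$ runs over sets of $k+1$ separated plaquettes. Only finitely many terms are nonzero. Each product has at least two zero-sum factors, so the additive function $\psi$ annihilates it. Thus $\psi(\xi')=\psi(\xi)\ne0$.

The products $\mathcal U=u_1\cdots u_j$ of $j\le k+1$ reduced functions span all functions of the labels of at most $k+1$ plaquettes. Evaluate $\mathcal U$ on $\prod_{z\in\mathcal Z}\beta_z$. Additivity gives a sum over assignments of each $u_i$ to some $z\in\mathcal Z$. An assignment that misses some $z$ contributes zero, because the coefficients of $\beta_z$ sum to zero.

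For $j\le k$ every assignment misses some $z$, so $\mathcal U(\xi')=\mathcal U(\xi)=0$.

For $j=k+1$ only bijections survive. Expanding $\mathcal U(\xi)$ by Eq. (C2) and subtracting gives

$$
\mathcal U(\xi')=\sum_{(z_1,\dots,z_{k+1})\ \text{not separated}}\ \sum_\phi\xi_\phi\prod_{i=1}^{k+1}u_i\big(\beta_{z_i}(\phi)\big).
$$

In each remaining tuple, two of the plaquettes lie in one $6\times6$ window. The product is therefore a function of the labels in at most $k$ such windows, and it annihilates $\xi$. So $\xi'$ is a test of order $k+1$. ∎

### 4. Proof of Theorem 3(b)

Some $\omega_p$ is nontrivial on $\Gamma_\infty$, and hence on $\Lambda=O^p(\Gamma)$. This group has $H_1(\Lambda;R)=0$. Proposition 5 gives a test of order $L+1$ on which the contribution of $\omega_p$ to $\psi$ is nonzero. Multiply it by an integer prime to $p$ that clears its denominators and annihilates the other $\omega_q$. We obtain an integer test $\xi$ with $\psi(\xi)\ne0$ for the full cocycle.

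Dilate $\xi$ by $W$. If $n\ge CW$ for a suitable $C$, we can translate it so that all its fields are supported at distance more than $W$ from the edges of the array.

Let $\Psi$ be any ground state. Consider a gauge orbit in its support, with standard representative $\sigma=\sigma_{a,b}$. In the planar model, take $\sigma=\mathbf 1$. For each field $\phi$ in the test and each allowed gauge transformation $t$,

$$
\Psi(\sigma^{\phi t})=\Psi(\sigma)\,\mathbf e\big(\psi(\phi)+\Theta(\sigma^\phi,t)\big).
$$

At fixed $t$, the phase $\Theta(\sigma^\phi,t)$ is a sum of functions of the labels of $\phi$ on single plaquettes. By (P), $\Omega(\sigma^{\phi t})$ is a sum of functions of its labels in $L+1$ windows. Both annihilate $\xi$. For every nonzero multiple $\Phi$ of $e^\Omega$, it follows that

$$
\prod_\phi\left(\frac{\Phi(\sigma^{\phi t})}{\Psi(\sigma^{\phi t})}\right)^{\xi_\phi}=\mathbf e\big(-\psi(\xi)\big)\ne1 .
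$$

By continuity, at least one of these ratios differs from $1$ by at least some $\delta>0$. This $\delta$ depends only on the undilated test.

Let $s$ be the number of fields in the test, and average over uniform $t$. Each $\sigma^{\phi t}$ is uniform on the orbit, and $|\Psi|$ is constant there. The mean of $|\Phi-\Psi|^2$ on the orbit is therefore at least $(\delta^2/s)|\Psi|^2$.

Summing over orbits gives $\|\Phi-\Psi\|^2\ge(\delta^2/s)\|\Psi\|^2$. The infimum of the left side over multiples of $e^\Omega$ is $(1-\mathcal F)\|\Psi\|^2$. Hence $\mathcal F\le1-\varepsilon$ with $\varepsilon=\delta^2/s$. ∎
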